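# Layered Coding Is Asymptotically Optimal for Deadline-Constrained Wireless Federated Learning with Sparse Gradients and Memoryless Uploads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *federated edge learning* (FEEL), devices must deliver their gradients over fading links before a deadline. Existing designs tune the compression ratio and the deadline for a given code. We determine the asymptotically shortest training time over all compressors, analog or digital codes, adaptive deadline policies and server algorithms.

The links are orthogonal and fade once per round, with gains unknown to the devices. Each upload encodes only the current mini-batch. The loss is smooth and $\mu$-strongly convex with a Lipschitz Hessian, and the gradients have dimension $S$ and numerical sparsity $s$. When $s\to\infty$, $S/s\to\infty$ and the target accuracy is $\epsilon=o(s/S)$, the minimax training time is $(1+o(1))\,\Gamma s\ln(S/s)/(2\mu B\epsilon)$. Here $B$ is the bandwidth, and we characterize $\Gamma$ exactly, allowing unequal computation times and fading laws. A constant deadline and a layered digital code attain this time to first order. For Rayleigh fading with negligible computation time, $\Gamma$ has a closed form.

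The converse rests on a separation theorem. For independent symbols spread over a large alphabet, every joint source–channel code for the Gaussian channel is matched by one superposition code at all signal-to-noise ratios simultaneously, up to an error that vanishes as the alphabet grows.

## 1 Introduction

*Federated edge learning* (FEEL) trains a shared model on data that remain at the edge devices [2]. In each round the devices send long gradient vectors through fading links, and the server stops listening at a deadline. Zhang et al. [1] asked how the compression ratio and the deadline should be chosen together to minimize the training time. They optimized an upper bound for one sparsifier and one type of channel code. This leaves open how fast training can be when the compressor, the code, the deadline policy and the learning algorithm are all free.

### 1.1 Gradient Compression in FEEL

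Unbiased sparsification [3] is effective when the numerical sparsity $\|\mathbf g\|_1^2/\|\mathbf g\|_2^2$ is much smaller than the dimension. This ratio also governs the analysis in [1].

Limits for compressed optimization are known up to constant or logarithmic factors, for reliable links [4] and for noisy links [5]. Wall-clock lower bounds for reliable links and random sparsifiers appear in [6], [7]. The effect of outage at a given *signal-to-noise ratio* (SNR) is itself a constant factor, so these results cannot measure it. Barnes and Özgür [8] obtained a sharp constant by bounding Fisher information through mutual information. On a fading link their method yields the ergodic capacity, which turns out to be too optimistic in our setting.

### 1.2 Deadlines and Outage in FEEL

Deadline-aware designs usually send one packet per round and lose it in a deep fade [1], [9], [10]. Recent work also adapts local training to the time budget [11]. Analog transmission of sparse gradients [12] and superposition coding [13] have been proposed as alternatives, without a matching converse.

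For independent messages, a slowly fading link is a broadcast channel [14], and the best expected rate is attained by layering [15]. For lossy transmission, layering has been optimized [16] but need not be optimal. For example, an uncoded Gaussian source with matched bandwidth is optimal at every SNR at once [17]. Outside such matched cases, mainly outer bounds and approximate separation theorems are available [18], [19]. An exact training time therefore requires a new converse for joint source–channel codes.

### 1.3 Contribution and Organization

We keep the orthogonal links and preset deadlines of [1], and its rule that an upload describes only the current mini-batch. The contributions are as follows.

- **A converse for all codes:** For independent symbols whose values have probability at most $1/Q$, no code beats superposition coding to first order as $Q\to\infty$ (Theorem 1). The bound holds for every blocklength and at all SNRs simultaneously.
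- **Minimum training time:** For smooth, strongly convex tasks with Lipschitz Hessian, we find the exact leading constant as $s\to\infty$, $S/s\to\infty$ and $\epsilon S/s\to0$ (Theorem 2). With negligible computation time, the link enters only through the expected capacity of [15] (Proposition 1).
- **The role of memory:** With negligible computation time and at moderate accuracy, device memory can shorten training by at most a constant factor (Proposition 2).

The new step is to show that the symbols recoverable at one SNR behave like a digital message at a slightly higher SNR. We prove this with Borell's reverse hypercontractivity [21], whose use in converses follows [22]. The remaining tools are Bergmans' entropy-power argument [20], applied to source-dependent auxiliary variables as in [18], the van Trees method [8], [23], and iterate averaging [24].

*Organization:* Section 2 gives the models. Section 3 designs and analyzes the layered scheme. Section 4 states the converse and the minimum training time. Section 5 evaluates the result for Rayleigh fading, and Section 6 concludes. Logarithms are natural.

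## 2 System Models

### 2.1 Learning Model

There are $M$ devices, with weights $p_m>0$ summing to one and unknown mini-batch distributions $P_m$. The global loss is

$$L(\mathbf w)=\sum_{m=1}^M p_m\,\mathbb E_{z\sim P_m}f(\mathbf w;z)+\frac\mu2\|\mathbf w\|^2,\qquad \mathbf w\in\mathbb R^S,$$

with minimizer $\mathbf w^*$. The server knows the regularizer. The local gradient $\mathbf g=\nabla f(\mathbf w;z)$ is unbiased for $\nabla\,\mathbb E_{P_m}f(\mathbf w;z)$.

**Assumption 1.** $L$ is $\mu$-strongly convex and $\ell$-smooth, and its Hessian is $\ell'$-Lipschitz in operator norm.

Device $m$ needs $t_m\ge0$ seconds of computation per round. Each round has three steps.

- **Broadcasting:** The server chooses a deadline $T_D\ge\max_m t_m$. It broadcasts any information, including random seeds, at no cost. Both choices may depend on everything it has received.
- **Local computation:** Device $m$ draws an independent mini-batch $z\sim P_m$ and processes it in any way.
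- **Uploading:** The device transmits until the deadline.

**Assumption 2 (Memoryless uploads).** The transmitted signal depends only on the current mini-batch, the broadcasts and fresh private randomness.

### 2.2 Communication Model

Each device has its own sub-channel of bandwidth $B$, which gives it $n=\lfloor B(T_D-t_m)\rfloor$ channel uses in a round. It sends any $\mathbf c\in\mathbb C^n$ with $\|\mathbf c\|^2\le n$. After phase correction the server receives

$$\mathbf Y=\sqrt{A_m}\,\mathbf c+\mathbf Z,\qquad \mathbf Z\sim\mathcal{CN}(0,\mathbf I_n).$$

The SNR $A_m$ is constant within a round. It is independent of the data and is drawn independently across devices and rounds. The server observes it after setting the deadline, and the device does not know it.

The law of $A_m$ is arbitrary, provided that the ergodic capacity $\bar C_m=\mathbb E\ln(1+A_m)$ is positive and finite. Under Rayleigh fading, $A_m$ is exponential with mean $\gamma_m$.

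### 2.3 Gradient Model

We consider two kinds of task class. In both, the conditions hold for every $\mathbf w$ and every mini-batch of device $m$.

The *numerically sparse class* requires

$$\|\mathbf g\|_2^2\le G_m,\qquad \|\mathbf g\|_1^2\le sG_m. \tag{1}$$

These are the gradient assumptions of [1], with the energy bound imposed pointwise.

A *profile class* $\mathcal F=(\theta,J,\Omega_1,\dots,\Omega_M)$ describes the magnitudes in more detail. Here $\theta>0$, and each $\Omega_m$ is a finite nonempty set of *profiles* $\omega=(\omega_1\ge\dots\ge\omega_J>0)$. Sort the entries of $\mathbf g$ by decreasing magnitude and cut them into groups of $s_\theta=\lfloor\theta s\rfloor$ entries. We say that $\mathbf g$ *fits* $\omega$ if group $j$ has squared norm at most $\omega_j$ for $j\le J$, and all later groups vanish. The class requires $\mathbf g$ to fit some $\omega\in\Omega_m$. For example, $\theta=J=1$ and $\Omega_m=\{G_m\}$ give the $s$-sparse gradients with $\|\mathbf g\|^2\le G_m$.

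We call $\mathcal F$ *admissible* if every $\omega\in\Omega_m$ satisfies

$$\sum_j\omega_j\le G_m,\qquad \theta\Big(\sum_j\sqrt{\omega_j}\Big)^2\le G_m. \tag{2}$$

By the Cauchy–Schwarz inequality, an admissible class is contained in the numerically sparse class.

Time is measured in the unit $T_0=s\ln(S/s)/B$. Unless stated otherwise, limits are taken as

$$s\to\infty,\qquad S/s\to\infty. \tag{3}$$

The ratios $\tau_m=t_m/T_0$, the fading laws, and $M,p_m,\mu,\ell,\ell',G_m,\mathcal F$ stay fixed.

## 3 Layered Aggregation and Convergence Analysis

We first build an unbiased gradient estimate from whichever layers the channel supports. We then bound the resulting optimality gap.

### 3.1 The Design of Layered Aggregation

#### 3.1.1 Layered Codes

A *layering* consists of thresholds $0<a_1<\dots<a_K$ and residual power fractions $1=\beta_0\ge\dots\ge\beta_K\ge0$, with $K\ge0$. The rate of layer $l$ and the total rate decodable at SNR $a$ are

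$$R_l=\ln\frac{1+a_l\beta_{l-1}}{1+a_l\beta_l}=\int_{\beta_l}^{\beta_{l-1}}\frac{a_l\,d\beta}{1+a_l\beta},\qquad R(a)=\sum_{l:\,a_l\le a}R_l. \tag{4}$$

We refer to a layering by its function $R$. The integral form shows that $R(a)\le\ln(1+a)$.

For fixed thresholds, the rate vectors dominated by those in (4) form the capacity region of the Gaussian broadcast channel [14], [20]. We use two standard consequences.

- The region is convex, so every convex combination of two functions $R$ is dominated by a third.
- Rates strictly below $(R_l)$ are achievable with exponentially small error probability. One uses Gaussian codebooks and successive decoding, and sends zero if the energy constraint would be violated.

#### 3.1.2 Delivery Probabilities

The position of a gradient entry costs about $\ln(S/s)$ nats. An upload of duration $uT_0$ therefore delivers about $usR(A_m)$ entries. Let $\mathcal Q_m(u)$ be the set of $q\in[0,\infty)^J$ for which some layering satisfies

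$$\theta\sum_{j\in\mathcal J}q_j\le\mathbb E\min\{\theta|\mathcal J|,\;uR(A_m)\}\qquad\text{for all }\mathcal J\subseteq\{1,\dots,J\}. \tag{5}$$

The number $q_j$ represents the probability that an entry of group $j$ is delivered.

#### 3.1.3 Aggregation Design

The device draws a random priority order of the groups and shuffles each group. It divides each entry by its delivery probability, rounds it without bias, and fills the layers from the lowest threshold upward. The server adds the layers that it can decode.

**Lemma 1 (Unbiased layered upload).** *Fix $m$, $u>0$ and $\delta>0$. For each $\omega\in\Omega_m$, fix a strictly positive $q^\omega\in\mathcal Q_m(u)$. Let $n=(1+o(1))\,us\ln(S/s)$. Eventually in the limit (3), there is a code whose output $\hat{\mathbf g}$ satisfies, for every $\mathbf g$ in the class,*

$$\mathbb E\hat{\mathbf g}=\mathbf g,\qquad \mathbb E\|\hat{\mathbf g}\|^2\le\max_{\omega\in\Omega_m}\sum_j\frac{\omega_j}{q_j^\omega}+\delta,\qquad \mathbb E\|\hat{\mathbf g}\|^4=O(1).$$

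*Proof.* See Appendix A. ∎

### 3.2 Convergence Analysis

Consider $N$ rounds of

$$\mathbf w_{t+1}=\mathbf w_t-N^{-2/3}\Big(\sum_mp_m\hat{\mathbf g}_m+\mu\mathbf w_t\Big),\qquad \mathbf w_0=0. \tag{6}$$

Let $\bar{\mathbf w}$ be the average of $\mathbf w_t$ over $\lceil N^{5/6}\rceil\le t<N$.

**Lemma 2 (Optimality gap).** *Let Assumption 1 hold and $\|\mathbf w^*\|\le b$. Suppose that, given the past, the error of the bracket in (6) as an estimate of $\nabla L(\mathbf w_t)$ has mean zero, second moment at most $V$ and fourth moment at most $b^4$. Then, as $N\to\infty$,*

$$\mathbb E L(\bar{\mathbf w})-L(\mathbf w^*)\le\frac{V+o(1)}{2\mu N}.$$

*The $o(1)$ term depends only on $N,\mu,\ell,\ell',b$ and $V$.*

*Proof.* See Appendix B. ∎

## 4 Joint Compression, Coding and Deadline Optimization

### 4.1 Problem Formulation

A *protocol* specifies the deadlines, broadcasts and encoders of Section 2, and a final model $\hat{\mathbf w}$. The training time problem is

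$$\mathscr P_1:\quad T^*(\epsilon)=\inf\Big\{T:\ \text{some protocol has }\textstyle\sum_tT_D^{(t)}\le T\text{ and }\mathbb EL(\hat{\mathbf w})-L(\mathbf w^*)\le\epsilon\text{ on every task in the class}\Big\}.$$

For a profile class, Section 3 suggests a constant deadline $DT_0$ and the design problem

$$\mathscr P_2:\quad \Gamma(\mathcal F)=\inf\ D\sum_{m=1}^Mp_m^2\max_{\omega\in\Omega_m}\sum_{j=1}^J\frac{\omega_j}{q_j^{m,\omega}}$$

$$\text{s.t.}\quad D>0,\quad D\ge\max_m\tau_m,\quad q^{m,\omega}\in\mathcal Q_m(D-\tau_m)\ \text{ for all }m,\omega.$$

We use the convention $1/0=\infty$. For the numerically sparse class, define

$$\Gamma^*=\sup\{\Gamma(\mathcal F):\mathcal F\text{ is admissible}\}.$$

**Lemma 3.** *The set $\mathcal W$ of feasible arrays $\rho=(q_j^{m,\omega}/D)$ is convex and bounded. Hence $\mathscr P_2$ is a convex problem in $\rho$, and $0<\Gamma(\mathcal F)<\infty$.*

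*Proof.* The right side of (5) is concave in the function $uR$, and convex combinations of layerings are dominated by layerings. The feasible pairs $(D,q)$ therefore form a convex set. The perspective map $(D,q)\mapsto q/D$ preserves convexity. By (5), $\theta\sum_j\rho_j^{m,\omega}\le\bar C_m$. Since $\bar C_m>0$, the set contains a strictly positive array. ∎

### 4.2 A Converse for All Codes

Let $X_1,\dots,X_k$ be independent, finitely valued symbols with

$$\nu_{b,v}=\Pr(X_b=v)\le1/Q\qquad\text{for all }b,v.$$

A *code* is any random $\mathbf c\in\mathbb C^n$, jointly distributed with $X$, such that $\|\mathbf c\|^2\le n$. Let $\mathbf Y_a=\sqrt a\,\mathbf c+\mathbf Z$ with independent noise, and let $\hat\nu_{b,v}=\Pr(X_b=v\mid\mathbf Y_a)$. Define

$$\mathcal E(a)=\mathbb E\sum_{b,v}(\hat\nu_{b,v}-\nu_{b,v})^2,\qquad \mathcal H(a)=\mathbb E\sum_b\max_v\hat\nu_{b,v}.$$

Thus $\mathcal E(a)$ is the reduction in squared error when the symbols are written as one-hot vectors. The quantity $\mathcal H(a)$ is the largest expected number of symbols that a receiver can guess correctly.

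**Theorem 1 (Separation at all SNRs).** *There are absolute constants $c_0$ and $Q_0$ with the following property. For every $Q\ge Q_0$, all $k,n\ge1$ and every code, there is a layering $R$ such that, for all $a\ge0$,*

$$\max\Big\{\mathcal E(a),\ \mathcal H(a)-\frac k{\ln Q}\Big\}\le\frac n{\ln Q}\Big[R(a)+c_0\sqrt{\frac{\ln\ln Q}{\ln Q}}\,\big(1+\ln(1+a)\big)\Big].$$

*Proof.* See Appendix C. ∎

**Remark 1 (Tightness).** For uniform $Q$-ary symbols and long blocks, the superposition code of $R$ delivers about $\min\{k,nR(a)/\ln Q\}$ symbols at SNR $a$. Analog, hybrid and learned codes therefore have no first-order advantage as $Q\to\infty$. The conclusion depends on the channel. On $Q$-ary erasure channels, uncoded transmission attains every receiver's capacity at once and beats layering.

### 4.3 Minimum Training Time

> **Algorithm 1: Layered upload with a constant deadline**
>
> 1. Choose $D$, the vectors $q^{m,\omega}$ and their layerings near-optimally in $\mathscr P_2$. For the numerically sparse class, use the profile class of Appendix E.
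> 2. Run $N=\lfloor T/(DT_0)\rfloor$ rounds with deadline $DT_0$.
> 3. In each round, every device uploads its gradient by Lemma 1. For the numerically sparse class, it first applies the sparsifier of Appendix E.
> 4. Update the model by (6), and output $\bar{\mathbf w}$ after the last round.

**Theorem 2 (Minimum training time).** *Let Assumptions 1 and 2 hold. In the limit (3) with $\epsilon=o(s/S)$,*

$$T^*(\epsilon)=(1+o(1))\,\frac{\Gamma\,s\ln(S/s)}{2\mu B\epsilon}. \tag{7}$$

*Here $\Gamma=\Gamma(\mathcal F)$ for a profile class, and $\Gamma=\Gamma^*<\infty$ for the numerically sparse class. Algorithm 1 attains (7) to within any fixed factor $1+\delta$. This upper bound needs only (3) and $\epsilon\to0$.*

*Proof.* See Appendices D and E. ∎

**Remark 2 (Choice of the deadline).** The converse covers deadlines and codes that adapt to the whole training history. In this regime such adaptation brings no first-order gain. For $s$-sparse gradients, $\mathscr P_2$ reduces to

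$$\Gamma=\inf_{D>\max_m\tau_m}D\sum_m\frac{p_m^2G_m}{\Phi_m(D-\tau_m)},\qquad \Phi_m(u)=\sup_R\mathbb E\min\{1,uR(A_m)\}.$$

The function $\Phi_m$ is the largest expected fraction of the gradient that the link can deliver. It takes the place of the product of compression ratio and success probability in [1], measured relative to the sparsity level.

Let $C_m=\sup_R\mathbb ER(A_m)$ be the *expected capacity* of link $m$.

**Proposition 1 (Negligible computation time).** *Consider the numerically sparse class under the conditions of Theorem 2, with $t_m=o(T_0)$ for all $m$. Then*

$$T^*(\epsilon)=(1+o(1))\,\frac{s\ln(S/s)}{2\mu B\epsilon}\sum_{m=1}^M\frac{p_m^2G_m}{C_m}. \tag{8}$$

*Under Rayleigh fading, $C_m$ is given by the formula of Shamai and Steiner [15]:*

$$C_m=\int_{x_m}^1\Big(\frac2x-1\Big)e^{-x}\,dx,\qquad x_m=\frac2{1+\sqrt{1+4\gamma_m}}. \tag{9}$$

*Proof.* See Appendix F. ∎

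### 4.4 Devices with Memory

Theorem 2 does not cover devices that refine one vector over many rounds. At moderate accuracy, however, such devices gain only a constant factor.

**Proposition 2.** *Consider the numerically sparse class with $t_m=0$. Drop Assumption 2, and let each device know its own distribution and its current SNR. In the limit (3), suppose that $\epsilon\to0$ and $\epsilon\ge(s/S)^\sigma$ for a fixed $\sigma\in(0,1)$. Then*

$$T^*(\epsilon)\ge(1-\sigma-o(1))\,\frac{s\ln(S/s)}{8\mu B\epsilon}\sum_{m=1}^M\frac{p_m^2G_m}{\bar C_m}.$$

*Proof.* See Appendix G. ∎

In this range, Algorithm 1 is asymptotically within the factor $4\max_m(\bar C_m/C_m)/(1-\sigma)$ of every such protocol.

## 5 Numerical Results

We evaluate the rates for Rayleigh fading with mean SNR $\gamma$. A single layer achieves

$$C^{(1)}=\max_{x>0}\,x\exp\!\big(-(e^x-1)/\gamma\big).$$

The maximizer solves $xe^x=\gamma$. This is the code rate selected by [1, Proposition 2] when its compression ratio is below one. The table lists the three rates in nats per channel use.

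| $\gamma$ | Single layer $C^{(1)}$ | Expected capacity $C$ | Ergodic capacity $\bar C$ | $C/C^{(1)}$ | $\bar C/C$ |
|---|---|---|---|---|---|
| 0 dB | 0.264 | 0.267 | 0.596 | 1.01 | 2.24 |
| 10 dB | 1.088 | 1.135 | 2.015 | 1.04 | 1.78 |
| 20 dB | 2.545 | 2.756 | 4.079 | 1.08 | 1.48 |
| 30 dB | 4.343 | 4.806 | 6.338 | 1.11 | 1.32 |

A converse based only on mutual information leaves room for a speedup by the last column, which tends to $e$ as $\gamma\to0$. In the regime of Proposition 1, no code achieves any of this speedup. At the listed SNRs, the single rate of [1] is within 11% of the limit, provided that positions are coded efficiently and the iterates are averaged.

## 6 Conclusion

We determined the leading term of the training time of deadline-constrained FEEL with sparse gradients, memoryless uploads and smooth, strongly convex losses. In the limit (3) with $\epsilon=o(s/S)$, a layered digital code with a constant deadline is optimal among all protocols of the model. The error term of Theorem 1 decays slowly, so lower-order terms may matter at practical values of $S/s$. Finding those terms, and treating uploads that span several fading blocks, are left for future work.

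## Appendix A: Proof of Lemma 1

Fix a small $\zeta>0$. The device selects a profile $\omega$ that $\mathbf g$ fits. Let $q=q^\omega$, and let $R$ be a layering that certifies (5), with zero-rate layers omitted.

**Placement.** Layer $l$ has room for $k_l=\lfloor(1-\zeta)uR_ls\rfloor$ entries. Order the $J$ groups, shuffle each group uniformly, and fill layers $1,2,\dots$ in turn. Entries that do not fit are dropped. An entry is *delivered* if its layer has $a_l\le A_m$.

For a fixed order of the groups, the delivery probabilities of the first $i$ groups have a sum that converges to

$$\theta^{-1}\mathbb E\min\{\theta i,(1-\zeta)uR(A_m)\}.$$

This expression is concave and nondecreasing in $i$, so it defines a polymatroid. By (5), the polymatroid contains $(1-\zeta)q$. Every point of a polymatroid is dominated by a convex combination of its greedy vertices [25], and these vertices correspond to the orders. A suitable random order therefore gives delivery probabilities $\tilde q_j\ge(1-2\zeta)q_j$ eventually.

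**Quantization.** Let $h=\zeta/\sqrt s$. For entry $i$ of group $j$, round $g_i/(h\tilde q_j)$ without bias to an adjacent integer. Let $\mathbf v_l\in\mathbb Z^S$ contain the integers placed in layer $l$, and set

$$\tilde{\mathbf g}=h\sum_{l:\,a_l\le A_m}\mathbf v_l.$$

Then $\mathbb E\tilde{\mathbf g}=\mathbf g$, $\|\tilde{\mathbf g}\|=O(1)$ surely, and

$$\mathbb E\|\tilde{\mathbf g}\|^2\le\sum_j\omega_j/\tilde q_j+J\theta\zeta^2/4.$$

Since $\|\mathbf g\|_1=O(\sqrt s)$, there is a constant $c_1$ such that $\mathbf v_l$ lies in

$$\mathcal M_{\omega,l}=\{\mathbf v\in\mathbb Z^S:\|\mathbf v\|_0\le k_l,\ \|\mathbf v\|_1\le c_1s\}.$$

Counting positions, signs and magnitudes gives, eventually,

$$\ln|\mathcal M_{\omega,l}|\le k_l\ln(eS/k_l)+O(s)\le(1-\zeta/2)nR_l.$$

**Transmission.** The first $\lceil\sqrt n\rceil$ channel uses carry $\omega$ by a repetition code. The remaining uses carry a superposition code for $R$. Each message $\mathbf v_l$ is mapped to a codeword index by a shared uniformly random bijection. These bijections are independent for different pairs $(\omega,l)$.

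The server considers each pair $(\omega',l)$ whose threshold is at most $A_m$. It adds noise to reduce the SNR to exactly that threshold, and decodes the header. If the header reads $\omega'$, it decodes layer $l$ and inverts the bijection to obtain $\hat{\mathbf v}_{\omega',l}$. Otherwise it sets $\hat{\mathbf v}_{\omega',l}=0$.

The transmitted indices are independent and uniform. All error probabilities are therefore $e^{-\Omega(\sqrt n)}$, and they depend neither on the messages nor on $A_m$.

**Removing the bias.** Each message set sums to zero. For $\omega'\ne\omega$, a decoded vector is uniform on $\mathcal M_{\omega',l}$ and has mean zero. For $\omega'=\omega$, a wrongly decoded vector is uniform on $\mathcal M_{\omega,l}\setminus\{\mathbf v_l\}$. Hence the conditional mean of $\hat{\mathbf v}_{\omega,l}$ is $\chi_{\omega,l}\mathbf v_l$, where $\chi_{\omega,l}=1-e^{-\Omega(\sqrt n)}$ is a known constant.

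The server outputs $\hat{\mathbf g}=h\sum\hat{\mathbf v}_{\omega',l}/\chi_{\omega',l}$, summed over the pairs it considered. This estimate is exactly unbiased. Every message has $\|h\mathbf v\|=O(\sqrt s)$, and $n\ge s$ eventually, so $\mathbb E\|\hat{\mathbf g}-\tilde{\mathbf g}\|^4\to0$. Taking $\zeta$ small proves the lemma. ∎

## Appendix B: Proof of Lemma 2

This is the averaging argument of [24], with constants independent of the dimension. Let $\eta=N^{-2/3}\le1/\ell$, let $\Delta_t=\mathbf w_t-\mathbf w^*$, and let $\xi_t$ be the gradient error.

We have $\Delta_{t+1}=\mathbf y_t-\eta\xi_t$, where $\mathbf y_t=\Delta_t-\eta\nabla L(\mathbf w_t)$ and $\|\mathbf y_t\|\le(1-\eta\mu)\|\Delta_t\|$. Conditionally on the past,

$$\mathbb E\|\Delta_{t+1}\|^4\le\|\mathbf y_t\|^4+6\eta^2b^2\|\mathbf y_t\|^2+4\eta^3b^3\|\mathbf y_t\|+\eta^4b^4\le(\|\mathbf y_t\|^2+4\eta^2b^2)^2.$$

Thus $x_t=(\mathbb E\|\Delta_t\|^4)^{1/2}$ satisfies $x_{t+1}\le(1-\eta\mu)x_t+4\eta^2b^2$. It follows that $x_t=O(\eta)$ for $t\ge N_0=\lceil N^{5/6}\rceil$.

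Let $\operatorname{avg}$ denote the average over $N_0\le t<N$. Summing (6) gives

$$\operatorname{avg}\nabla L(\mathbf w_t)=\frac{\Delta_{N_0}-\Delta_N}{\eta(N-N_0)}-\operatorname{avg}\xi_t.$$

Since the Hessian is Lipschitz,

$$\|\nabla L(\bar{\mathbf w})-\operatorname{avg}\nabla L(\mathbf w_t)\|\le\tfrac{\ell'}2\operatorname{avg}\|\mathbf w_t-\bar{\mathbf w}\|^2\le\tfrac{\ell'}2\operatorname{avg}\|\Delta_t\|^2.$$

The $\xi_t$ are martingale differences, so

$$(\mathbb E\|\nabla L(\bar{\mathbf w})\|^2)^{1/2}\le\sqrt{V/(N-N_0)}+O(N^{-2/3}).$$

The lemma follows from $L(\mathbf w)-L(\mathbf w^*)\le\|\nabla L(\mathbf w)\|^2/(2\mu)$. ∎

## Appendix C: Proof of Theorem 1

Set

$$\Lambda=\ln Q,\qquad \alpha=1/\Lambda,\qquad r=\lceil\Lambda\rceil,\qquad \eta=\sqrt{(\ln\Lambda)/\Lambda}.$$

Throughout this appendix $Q$ is large, $O(\cdot)$ hides absolute constants, and values of prior probability zero are discarded. We will bound

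$$\kappa(a)=\mathbb E\sum_{b,v}(\hat\nu_{b,v}-\alpha)_+.$$

**Step 1: Reduction to $\kappa$.** Clearly $\mathcal H(a)\le\kappa(a)+k/\Lambda$.

For $0<\nu\le1/Q$, let $d_\nu(x)=x\ln(x/\nu)-x+\nu\ge0$. For every $\alpha\in(e/Q,1]$ and $x\in[0,1]$,

$$(x-\nu)^2\le(x-\alpha)_++\frac{\alpha\,d_\nu(x)}{\ln(\alpha Q/e)}. \tag{10}$$

For $x\ge\alpha$, this follows from $x^2\le x-\alpha+\alpha x$ and $d_\nu(x)\ge x\ln(\alpha Q/e)$. For $x<\alpha$, it follows from the case $x=\alpha$, because

$$\frac{d_\nu(x)}{(x-\nu)^2}=\int_0^1\frac{(1-t)\,dt}{\nu+t(x-\nu)}$$

decreases in $x$. By independence of the symbols,

$$\mathbb E\sum_{b,v}d_{\nu_{b,v}}(\hat\nu_{b,v})=\sum_bI(X_b;\mathbf Y_a)\le I(X;\mathbf Y_a)\le n\ln(1+a).$$

Hence $\mathcal E(a)\le\kappa(a)+O(n\Lambda^{-2})\ln(1+a)$. It suffices to prove the stated bound for $\kappa$.

**Step 2: Choice of thresholds.** The function $\kappa$ is bounded by $k$ and vanishes at zero. It is continuous, by Bayes' formula and dominated convergence.

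Define the levels $\kappa_l=(n\eta/\Lambda)(1+\eta)^{l-1}$. For each level that is reached, let $a_l$ be the smallest $a$ with $\kappa(a)=\kappa_l$. This gives finitely many thresholds $0<a_1<\dots<a_K$. If $K=0$, the empty layering suffices.

Using the posterior at SNR $a_l$, define

$$f_l(b,v,\mathbf y)=\big(1-\alpha/\hat\nu_{b,v}(\mathbf y)\big)_+\in[0,1],\qquad z_{l,b}=\mathbb E[f_l(b,X_b,\mathbf Y_{a_l})\mid X,\mathbf c].$$

Then

$$\mathbb E\sum_bz_{l,b}=\kappa_l,\qquad \mathbb E\sum_{b,v}f_l(b,v,\mathbf Y_{a_l})\le\kappa_l/\alpha. \tag{11}$$

Let $U_0=\emptyset$, and define the nested sets

$$U_l=\{(b,X_b):z_{i,b}>1/r\text{ for some }i\le l\},\qquad W_l=U_l\setminus U_{l-1}.$$

They are functions of $(X,\mathbf c)$ and do not depend on the channel noise. The set $W_l$ will serve as the message of layer $l$.

**Step 3: Symbols outside $U_l$ contribute little.** Pass the same codeword through $r$ independent channels of SNR $a_l$. From each output $\mathbf y$, form a list that contains $(b,v)$ with probability $f_l(b,v,\mathbf y)$, using independent coins. Let $\mathcal L$ be the union of these lists, and let $Z$ count the indices $b$ with $(b,X_b)\in\mathcal L$.

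The average of the outputs is a sufficient statistic, so $I(X;\mathcal L)\le n\ln(1+ra_l)$. By (11), $\mathbb E|\mathcal L|\le r\kappa_l/\alpha$. Moreover,

$$\mathbb EZ=\mathbb E\sum_b\big[1-(1-z_{l,b})^r\big]\ge\frac r2\,\mathbb E\sum_bz_{l,b}\mathbf 1\{z_{l,b}\le1/r\}.$$

For a fixed list and $X$ drawn from its prior, independence gives $\ln\mathbb Ee^{\Lambda Z/2}\le|\mathcal L|/\sqrt Q$. The variational formula for relative entropy then yields

$$\frac\Lambda2\,\mathbb EZ\le n\ln(1+ra_l)+\frac{r\kappa_l}{\alpha\sqrt Q}.$$

Combining these bounds with (11) and $z_{l,b}\le1$, we obtain

$$\Big(1-\frac4{\sqrt Q}\Big)\kappa_l\le\mathbb E|U_l|+\frac{4n\ln(1+ra_l)}{r\Lambda}. \tag{12}$$

**Step 4: A slightly better channel nearly determines $W_l$.** Let $a_l'=(1+\eta)a_l$, $\mathbf Y_l'=\mathbf Y_{a_l'}$ and $\varrho=(1+\eta)^{-1/2}$. Write

$$(\mathsf TF)(\mathbf y)=\mathbb EF\big(\varrho\mathbf y+\sqrt{1-\varrho^2}\,\mathbf Z'\big),\qquad \mathbf Z'\sim\mathcal{CN}(0,\mathbf I_n).$$

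Borell's inequality [21] states that $\|\mathsf TF\|_{p'}\ge\|F\|_p$ under the Gaussian measure, for $F\ge0$, $0<p'<p<1$ and $\varrho^2\le(1-p)/(1-p')$. Take $p=1-\varrho^2$ and let $p'\downarrow0$. If $F\le1$, then $F^p\ge F$, and so

$$\mathbb E\ln\mathsf TF(\mathbf Z)\ge(1+1/\eta)\ln\mathbb EF(\mathbf Z). \tag{13}$$

Let $\bar f_l(b,v,\cdot)=\mathsf Tf_l(b,v,\cdot)$. Condition on $(X,\mathbf c)$, and take $(b,X_b)\in W_l$. Apply (13) to $F(\mathbf z)=f_l(b,X_b,\sqrt{a_l}\,\mathbf c+\mathbf z)$. Its mean is $z_{l,b}>1/r$, and $\mathsf TF(\mathbf Z)=\bar f_l(b,X_b,\mathbf Y_l')$. Therefore

$$\mathbb E\big[-\ln\bar f_l(b,X_b,\mathbf Y_l')\mid X,\mathbf c\big]\le(1+1/\eta)\ln r.$$

Given $\mathbf Y_l'$, consider the random set that contains each pair $(b,v)$ independently with probability $(\alpha\eta/2)\bar f_l(b,v,\mathbf Y_l')$. The conditional entropy of $W_l$ is at most its cross-entropy with respect to this law. We have $-\ln(1-x)\le2x$ for $x\le1/2$, and (11) gives $\mathbb E\sum_{b,v}\bar f_l(b,v,\mathbf Y_l')\le\kappa_l/\alpha$. Hence

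$$H(W_l\mid\mathbf Y_l')\le\chi\,\mathbb E|W_l|+\eta\kappa_l,\qquad \chi=\ln\frac2{\alpha\eta}+\Big(1+\frac1\eta\Big)\ln r=O(\eta\Lambda). \tag{14}$$

**Step 5: Extraction of the power split.** We follow Bergmans [20]. Write $W^l=(W_1,\dots,W_l)$. Set $\beta_0=1$, and define $\beta_l\ge0$ by

$$I(\mathbf c;\mathbf Y_l'\mid W^l)=n\ln(1+a_l'\beta_l).$$

We claim that

$$I(\mathbf c;\mathbf Y_l'\mid W^{l-1})\le n\ln(1+a_l'\beta_{l-1}). \tag{15}$$

For $l=1$ this is the capacity bound. For $l>1$, normalize entropy power so that $\mathcal{CN}(0,x\mathbf I_n)$ has entropy power $x$. Given $W^{l-1}$, the vector $\mathbf Y'_{l-1}/\sqrt{a'_{l-1}}$ has conditional entropy power $\beta_{l-1}+1/a'_{l-1}$. In distribution it equals $\mathbf Y_l'/\sqrt{a_l'}$ plus independent Gaussian noise of variance $1/a'_{l-1}-1/a_l'$. By the conditional entropy-power inequality, $\mathbf Y_l'/\sqrt{a_l'}$ has conditional entropy power at most $\beta_{l-1}+1/a_l'$. This is (15).

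The variables $W^l$, $\mathbf c$, $\mathbf Y_l'$ form a Markov chain. Subtracting the definition of $\beta_l$ from (15) therefore gives

$$0\le I(W_l;\mathbf Y_l'\mid W^{l-1})\le n\ln\frac{1+a_l'\beta_{l-1}}{1+a_l'\beta_l}.$$

In particular $\beta_l\le\beta_{l-1}$, so $(a_l,\beta_l)$ is a layering. By the integral form in (4), its rates satisfy

$$I(W_l;\mathbf Y_l'\mid W^{l-1})\le(1+\eta)nR_l. \tag{16}$$

**Step 6: Counting entropy.** An event $\{U_l=U\}$ specifies $|U|$ of the source symbols, so its probability is at most $Q^{-|U|}$. Together with (14) and (16), this gives

$$\Lambda\,\mathbb E|U_l|\le H(W^l)\le\sum_{i\le l}\big[I(W_i;\mathbf Y_i'\mid W^{i-1})+H(W_i\mid\mathbf Y_i')\big]\le(1+\eta)nR(a_l)+\chi\,\mathbb E|U_l|+2\kappa_l.$$

Here we used $\eta\sum_{i\le l}\kappa_i\le(1+\eta)\kappa_l$.

Now substitute (12). We have $R(a_l)\le\ln(1+a_l)$ and $r^{-1}\ln(1+ra_l)=O(\eta)(1+\ln(1+a_l))$. Hence

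$$\Lambda\kappa_l\le n\big[R(a_l)+O(\eta)(1+\ln(1+a_l))\big].$$

If $a<a_1$, then $\kappa(a)<n\eta/\Lambda$. Otherwise take the largest $l$ with $a_l\le a$. Then $\kappa(a)<(1+\eta)\kappa_l$ and $R(a)=R(a_l)$. In both cases the claimed bound follows. ∎

## Appendix D: Proof of Theorem 2 for Profile Classes

**Upper bound.** Choose a feasible point of $\mathscr P_2$ with value at most $\Gamma+\delta$. Its probabilities are positive, and $D>\max_m\tau_m$. Apply Lemma 1 to each device, with tolerance $\delta/D$ and independent randomness.

The aggregate gradient error has conditional variance at most $(\Gamma+2\delta)/D$ and a bounded fourth moment. Also $\|\mathbf w^*\|\le\|\nabla L(0)\|/\mu=O(1)$. By Lemma 2, $N=\lceil(\Gamma+3\delta)/(2\mu D\epsilon)\rceil$ rounds suffice as $\epsilon\to0$. Each round lasts $DT_0$.

For the lower bound, we derive weights from $\mathscr P_2$, build a family of tasks from them, and bound the Fisher information gained per unit time.

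**Weights.** Let $\rho^*$ minimize the objective of $\mathscr P_2$ over the closure of $\mathcal W$. Its entries are positive. Define

$$\psi_{m\omega j}=p_m\sqrt{\omega_j}\,/\rho_j^{*\,m,\omega}.$$

By Lemma 3 and the subgradient optimality condition, there are probability vectors $\lambda_m$ on $\Omega_m$, supported on the maximizing profiles, such that

$$\sum_{m,\omega,j}\lambda_{m\omega}p_m\sqrt{\omega_j}\,\psi_{m\omega j}=\Gamma,\qquad \sum_{m,\omega,j}\lambda_{m\omega}\psi_{m\omega j}^2\,\rho_j^{m,\omega}\le\Gamma\quad\text{for all }\rho\in\mathcal W. \tag{17}$$

**Hard tasks.** Form $Js_\theta$ disjoint blocks, each with $S_0=\lfloor S/(Js_\theta)\rfloor$ coordinates. Assign $s_\theta$ blocks to each group, and let $j(b)$ be the group of block $b$. The parameter is $\vartheta\in[-1,1]^d$, where $d=Js_\theta S_0\le S$.

A sample of device $m$ is generated in two stages. First draw $\omega\sim\lambda_m$. Then draw independent positions $X_b\in\{1,\dots,S_0\}$ with

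$$\nu_{b,v}=\Pr(X_b=v\mid\omega)\propto\exp(\psi_{m\omega j(b)}\vartheta_{b,v}).$$

Let $z\in\mathbb R^S$ have the entry $\sqrt{\omega_{j(b)}/s_\theta}$ at position $X_b$ of each block $b$, and zeros elsewhere. Put $f(\mathbf w;z)=-\langle z,\mathbf w\rangle$.

These tasks belong to the class and satisfy Assumption 1. With $\mathbf h(\vartheta)=\sum_mp_m\mathbb E_{P_m}z$,

$$2\mu\big(L(\hat{\mathbf w})-L(\mathbf w^*)\big)=\|\mu\hat{\mathbf w}-\mathbf h(\vartheta)\|^2.$$

All the probabilities $\nu_{b,v}$ are at most $1/Q$, where $Q=S_0e^{-2\max\psi}$ and $\ln Q=(1+o(1))\ln(S/s)$. The Jacobian of $\nu_b$ with respect to $\vartheta_b$ has trace $\psi_{m\omega j(b)}(1-\|\nu_b\|^2)$. By (17),

$$\operatorname{div}\mathbf h(\vartheta)\ge(1-1/Q)\sqrt{s_\theta}\,\Gamma. \tag{18}$$

**Information in one round.** Reveal the profile of every sample to the server. Fix $\vartheta$, and condition on the history and the shared randomness. This fixes the deadline $DT_0$ and the encoders.

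Given the profile $\omega$ and the SNR, the score of device $m$'s received signal is the conditional mean of the score of $X$. Its block $b$ is therefore $\psi_{m\omega j(b)}(\hat\nu_b-\nu_b)$. Let $e_j$ be the average of $\mathbb E\|\hat\nu_b-\nu_b\|^2$ over the blocks of group $j$, where the expectation includes the fading. The expected squared norm of the score is $s_\theta\sum_j\psi_{m\omega j}^2e_j$.

At each SNR, one block contributes at most $1$ to $\mathcal E$. The codeword is independent of the SNR, so Theorem 1 applies, with $n\le us\ln(S/s)$ and $u=D-\tau_m$. It provides a layering such that, for every $\mathcal J$,

$$\theta\sum_{j\in\mathcal J}e_j\le\mathbb E\min\Big\{\theta|\mathcal J|,\frac{\theta\,\mathcal E(A_m)}{s_\theta}\Big\}\le\mathbb E\min\{\theta|\mathcal J|,uR(A_m)\}+o(1)\,u. \tag{19}$$

The case $n=0$ is trivial. Since $\bar C_m<\infty$, the $o(1)$ term is uniform over encoders, deadlines and $\vartheta$.

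Order the groups by decreasing $\psi_{m\omega j}$. Define $q^{m,\omega}$ by requiring equality in (5) on the initial segments of this order. The right side of (5) is concave in $|\mathcal J|$, so $q^{m,\omega}\in\mathcal Q_m(u)$. Summation by parts in (19) gives

$$\sum_j\psi_{m\omega j}^2e_j\le\sum_j\psi_{m\omega j}^2q_j^{m,\omega}+o(1)\,D.$$

Average over $\omega$, sum over $m$, and apply (17) to $\rho=q/D$. The conditional Fisher information of the round then has trace at most $s_\theta(\Gamma+o(1))D$.

**Accumulation.** Rounds without any channel use can be discarded, which leaves at most $BT$ rounds. The conditional scores are bounded and have mean zero, so they are orthogonal across devices and rounds. The Fisher information $\mathbf I(\vartheta)$ of the whole transcript thus satisfies

$$\operatorname{tr}\mathbf I(\vartheta)\le s_\theta(\Gamma+o(1))\,T/T_0. \tag{20}$$

Give $\vartheta$ the prior density $\prod_i\cos^2(\pi\vartheta_i/2)$, whose Fisher information has trace $\pi^2d$. The van Trees inequality [23] states that every estimator $\hat{\mathbf h}$ obeys

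$$\mathbb E\|\hat{\mathbf h}-\mathbf h\|^2\ge\frac{(\mathbb E\operatorname{div}\mathbf h)^2}{\mathbb E\operatorname{tr}\mathbf I+\pi^2d}.$$

If the protocol has accuracy $\epsilon$ on every task, (18) and (20) imply

$$(\Gamma+o(1))\frac T{T_0}\ge\frac{(1-1/Q)^2\Gamma^2}{2\mu\epsilon}-\frac{\pi^2S}{s_\theta}.$$

The last term is $o(1/\epsilon)$ because $\epsilon=o(s/S)$. This proves (7). ∎

## Appendix E: Proof of Theorem 2 for Numerically Sparse Gradients

Every admissible class is contained in the numerically sparse class. Appendix D therefore gives

$$\liminf\ 2\mu\epsilon T^*(\epsilon)/T_0\ge\Gamma^*.$$

For the upper bound, we map the gradients without bias into a nearly admissible profile class. Fix $\delta\in(0,1)$ and a device, and write $G=G_m$.

**Sparsification.** Let $h=\delta\sqrt{G/s}$. As in [3], keep the entries with $|g_i|\ge h$. Replace each smaller entry by $h\operatorname{sign}(g_i)$ with probability $|g_i|/h$, and by zero otherwise.

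We couple these choices by systematic sampling. Lay intervals of lengths $|g_i|/h$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. The number selected exceeds its mean by at most one. The result $\mathbf g'$ is unbiased, and by (1) it surely satisfies

$$\|\mathbf g'\|_1\le(1+\delta)\sqrt{sG},\qquad \|\mathbf g'\|_2^2\le G+h\|\mathbf g'\|_1\le(1+2\delta)G,\qquad \|\mathbf g'\|_0\le2s/\delta.$$

**Profiles.** Take $\theta=\delta^2$ and $J=\lceil3/\delta^3\rceil$. For large $s$, the first $J$ groups cover the support of $\mathbf g'$. Let $E_j$ be the squared norm of group $j$.

Each entry of group $j+1$ is at most the average magnitude in group $j$. Hence, for large $s$,

$$\sqrt\theta\sum_j\sqrt{E_j}\le\sqrt{\theta E_1}+\sqrt{\theta/s_\theta}\,\|\mathbf g'\|_1\le(1+3\delta)\sqrt G.$$

Round each $E_j$ up to a positive multiple of a fixed $\zeta>0$. If $\zeta$ is small, the rounded profile satisfies (2) with $(1+4\delta)^2G$ in place of $G$. Let $\Omega_m$ be the finite set of all such grid profiles, and let $\mathcal F_\delta$ be the resulting class.

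Dividing its profiles by $(1+4\delta)^2$ gives an admissible class, and $\Gamma(\cdot)$ is homogeneous in the profiles. Applying the upper bound of Appendix D to $\mathbf g'$ yields

$$\limsup\ 2\mu\epsilon T^*(\epsilon)/T_0\le\Gamma(\mathcal F_\delta)\le(1+4\delta)^2\Gamma^*.$$

Since $\Gamma(\mathcal F_\delta)$ is finite, the lower bound shows that $\Gamma^*$ is finite. Letting $\delta\to0$ completes the proof. ∎

## Appendix F: Proof of Proposition 1

First let $\tau_m=0$ for all $m$. Constraint (5) gives $\theta\sum_jq_j\le DC_m$. By the Cauchy–Schwarz inequality,

$$D\sum_j\frac{\omega_j}{q_j}\ge\frac{\theta\big(\sum_j\sqrt{\omega_j}\big)^2}{C_m}.$$

Conversely, fix a layering for each device and take $D$ small enough that $D\sup_aR(a)\le\theta$ for all of them. Then (5) reduces to $\theta\sum_jq_j\le D\,\mathbb ER(A_m)$. Choosing $q_j\propto\sqrt{\omega_j}$ and optimizing the layerings gives

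$$\Gamma(\mathcal F)=\sum_m\frac{p_m^2}{C_m}\max_{\omega\in\Omega_m}\theta\Big(\sum_j\sqrt{\omega_j}\Big)^2.$$

By (2), $\Gamma^*=\sum_mp_m^2G_m/C_m$, attained by the $s$-sparse class. Positive computation times cannot shorten training. If $t_m=o(T_0)$, they change each blocklength in Lemma 1 only by a factor $1-o(1)$. This proves (8).

For completeness we recover (9). By (4),

$$\mathbb ER(A_m)\le\int_0^1\sup_{a>0}\frac{a\Pr(A_m\ge a)}{1+a\beta}\,d\beta.$$

Under Rayleigh fading the maximizer is $a=\gamma_mx$, where $\gamma_m\beta=(1-x)/x^2$. It is continuous and decreasing in $\beta$. Its step approximations are therefore layerings, and they approach equality. Changing the variable of integration from $\beta$ to $x$ gives (9). ∎

## Appendix G: Proof of Proposition 2

Suppose that, along a subsequence, time $T=xT_0/\epsilon$ suffices for a fixed $x>0$. Set

$$k_m=\Big\lceil\frac{2x\bar C_ms}{(1-\sigma)\epsilon}\Big\rceil,\qquad Q_m=\lfloor S/k_m\rfloor.$$

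Eventually $k_m\ge s$, and $\ln Q_m\ge(1-\sigma-o(1))\ln(S/s)$.

Give each device an independent random vector $z_m$, fixed throughout training. It has $k_m$ blocks of length $Q_m$. Each block has one entry equal to $\sqrt{sG_m}/k_m$, at an independent uniform position. Let $P_m$ be the point mass at $z_m$, and let $f(\mathbf w;z)=-\langle z,\mathbf w\rangle$. These tasks satisfy (1).

Let $\Pi$ be the server's transcript, and let $z_{-m}$ denote the other devices' vectors. Each blocklength is chosen before its SNR is drawn, so the chain rule gives

$$I(z_m;\Pi)\le I(z_m;\Pi\mid z_{-m})\le BT\bar C_m\le(\tfrac12+o(1))\,k_m\ln Q_m.$$

Apply (10) with $\alpha=1$ to the posteriors given $\Pi$. It shows that

$$\mathbb E\|z_m-\mathbb E[z_m\mid\Pi]\|^2\ge\frac{sG_m}{k_m^2}\Big[k_m\Big(1-\frac1{Q_m}\Big)-\frac{I(z_m;\Pi)}{\ln(Q_m/e)}\Big]\ge(1-o(1))\frac{sG_m}{2k_m}.$$

The likelihood of $\Pi$ factorizes over the devices. The vectors $z_m$ thus remain independent given $\Pi$, and their posterior variances add. Therefore

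$$2\mu\epsilon\ge(1-o(1))\sum_m\frac{p_m^2sG_m}{2k_m}.$$

Substituting $k_m$ gives $x\ge\dfrac{1-\sigma}{8\mu}\sum_m\dfrac{p_m^2G_m}{\bar C_m}$. ∎
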